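# The Asymptotic Cost of Clearing a Fully Infected Network with Transmission-Blocking Treatment

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Much of the rigorous work on controlling susceptible-infected-susceptible (SIS) epidemics assumes that a cured node is susceptible again at once. The required effort is then governed by the spectral radius or the degrees for static policies [2, 3], and by the CutWidth for dynamic ones [4, 5]. Lorch et al. [1] proposed a different problem. Their controller pays quadratically for the intensity at which treatments *start*, and a node stays under treatment until it recovers. If treatment blocks transmission, a treated node is temporarily out of the epidemic, but the controller cannot choose when it returns.

With one constant treatment intensity and an unchanged recovery rate, this is the contact process with isolation. Its survival has been studied recently [6, 7], as has that of the related SIRS process [8]. Quadratic isolation costs also appear in predictive control of deterministic network models [9]. These works do not determine the least cost over all adaptive policies. Neither does [1], whose control signal comes from a linear ansatz for the cost-to-go, with coefficients recomputed as the state changes. That signal is undefined without discounting, and we do not rely on it.

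We ask: *what does eradication cost in the model of [1], and which property of the network sets the price?* We answer this when treatment blocks transmission, costs are undiscounted and the same for all nodes, and all $n$ nodes are initially infected. For a network with adjacency matrix $A$, let
$$\Phi(G)=\min_{w\in[1,\infty)^n}\ \sum_v\Big[w_v+\ln\Big(1+\sum_u \frac{A_{uv}}{w_u}\Big)\Big].\tag{1}$$
For fixed model parameters, the optimal cost is of order $\Phi(G)$ on every network. Whenever $\Phi(G)/n\to\infty$, it equals
$$(1+o(1))\,(\delta+\rho)\,Q\,\Phi(G),$$
where $\delta+\rho$ is the recovery rate under treatment and $Q$ is the weight of the control cost.

In this regime the leading term does not depend on the infection rate or on the cost of illness, and it *increases* with the speed of the drug. All $d$-regular graphs cost $(1+o(1))(\delta+\rho)Qn\ln d$ as $d\to\infty$, whatever their CutWidth. On the same graphs, every policy with constant intensities costs $\Omega(n\sqrt{d/\ln d})$.

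Our policy brings nearly all nodes of large effective degree under treatment at the same moment. That synchrony and pulses help eradication is an old idea [10, 11]. What is new, to our knowledge, is the exact leading cost of synchronization on an arbitrary network, and the proof that no policy can avoid it.

## 2 Problem Formulation

We first recall the process of [1], and then specify the objective.

**SIS epidemics with treatment.** A network $G$ on $n$ nodes is a symmetric matrix $A$ with entries in $[0,1]$ and zero diagonal. Each node is susceptible ($S$), infected and untreated ($I$), or infected and treated ($T$). We use the same letters for the sets of nodes in these states. With $Z_v=\sum_{u\in I}A_{uv}$, node $v$ has the transition rates
$$S\to I:\ \beta Z_v,\qquad I\to S:\ \delta,\qquad I\to T:\ \lambda_v(t),\qquad T\to S:\ a:=\delta+\rho,$$
where $\beta,\delta>0$ and $\rho\ge0$. This is the model of [1] with transmission reduction $\gamma=\beta$, extended to weighted edges.

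We build the process from independent Poisson processes:

- *Arrows* from $u$ to $v$ have rate $\beta A_{uv}$. An arrow infects $v$ if $u\in I$ and $v\in S$.
- *Marks* at $v$ have rate $a$. A mark moves $v$ from $T$ to $S$, and from $I$ to $S$ with probability $\delta/a$.
- *Atoms* $(t,z)\in[0,\infty)^2$ at $v$ have unit intensity. An atom moves $v$ from $I$ to $T$ if $z\le\lambda_v(t)$.

A *policy* is any predictable process $\lambda\ge0$, possibly randomized, with $\lambda_v=0$ when $v\notin I$. As in [1], the intensities need not be bounded.

**Eradication as a control problem.** All nodes start in $I$. Given $Q,q>0$, the cost of a policy is
$$J=\sum_vJ_v+q\,\mathbb E\int_0^\infty|I\cup T|\,dt,\qquad J_v=\frac Q2\,\mathbb E\int_0^\infty\lambda_v^2\,dt,$$
and $V(G)$ is the infimum of $J$ over all policies. This is the objective of [1] with discount rate $\eta=0$.

Both specializations suit the question. If $\eta>0$, doing nothing costs at most $qn/\eta$. If $\gamma<\beta$, the infection dominates a contact process with rates $\beta-\gamma$ and $a$, so on a complete graph it lasts exponentially long under every policy.

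Below, $0<\varepsilon\le1/20$. The positive constants $c,C$ may change from line to line and depend only on $\beta,\delta,\rho,Q,q,\varepsilon$.

## 3 Asymptotically Optimal Control Algorithm

We first extract node weights from (1) and use them to define a policy. We then bound its cost and give a matching lower bound.

**Definition 1.** Let $w$ be the minimizer in (1). The *effective degree* of $v$ is $D_v=1+\sum_uA_{uv}/w_u$. We put $p_{vu}=A_{uv}/(w_uD_v)$.

The objective in (1) is strictly convex in the variables $\ln w_u$, with partial derivatives $w_u-\sum_vp_{vu}$. Hence the minimizer is characterized by
$$\sum_vp_{vu}\le w_u,\quad\text{with equality if }w_u>1.\tag{2}$$
Since $\sum_up_{vu}=1-1/D_v$, we get
$$\sum_vw_v\le2n,\qquad n\le\Phi(G)-\sum_v\ln D_v\le2n.\tag{3}$$

The intuition is as follows. Suppose that $I$ must be empty at time $1$, and let $\tau=1-t$ be the remaining time. A node reinfected at $\tau$ can be treated before the deadline at cost $2Q/\tau$. Nodes recover at rate $a$, and are reinfected quickly until $\tau\approx D_v^{-1/2}$. Integrating gives $aQ\ln D_v$.

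The danger is that susceptible nodes accumulate and are infected late, when treatment is expensive. The policy prevents this by deliberately leaving a few nodes infectious.

**The deadline policy.** Let $\tau_j=2^{-j}$. *Stage* $j\ge0$ is the period in which $\tau\in(\tau_{j+1},\tau_j]$. Define
$$r_v(\tau)=\frac2\tau+w_v\tau^{\varepsilon-1},\qquad\Lambda_{v,j}=r_v(\tau_j),\qquad L_v=\Big\lceil\frac{\log_2D_v}{2-\varepsilon}\Big\rceil,$$
$$\varphi_{v,j}=\tau_j2^{-(j-L_v)_+/2},\qquad P_{v,j}=\sum_uA_{uv}\frac{\varphi_{u,j}}{\Lambda_{u,j}},\qquad j_v=\min\{j\ge0:P_{v,j}\le1\}.$$
The policy has two rules.

1. Draw independent *release stages* $\zeta_v\in\{0,1,\dots\}$ with
$$\mathbb P(\zeta_v>j)=\pi_{v,j}:=\frac{\varepsilon\varphi_{v,j}}{\tau_j\Lambda_{v,j}}.$$
These numbers are less than $1$ and decrease to $0$. Leave the initial infection of $v$ untreated before stage $\zeta_v$. From then on, treat it with intensity $r_v(\tau)$.
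2. If $v$ recovers in stage $k$ and is next infected in stage $j$, treat that infection with intensity $b_v(k,j)\,r_v(\tau)$, where $b_v(k,j)=4^{(\min(j,j_v)-k-1)_+}$.

Once these numbers are computed, each node needs only a clock and its own history. The next lemma bounds the cost (proven in Appendix A).

**Lemma 2.** *Under the deadline policy, $I$ is almost surely empty at time $1$, and $J\le(a+2a\varepsilon+2\varepsilon)\,Q\,\Phi(G)+Cn$.*

Observing the whole network cannot improve the leading term (proven in Appendices B and C).

**Lemma 3.** *Every policy satisfies $J\ge(1-13\varepsilon)\,aQ\,\Phi(G)-Cn$.*

Each initial infection lasts at least $1/a$ on average, so $V(G)\ge qn/a$. Also $\Phi(G)\ge n$. Combining these facts with the two lemmas and rescaling $\varepsilon$ gives our main result.

**Theorem 4.** *Let $\gamma=\beta$ and $\eta=0$, and let all nodes be initially infected and untreated. For every $\varepsilon>0$ there is $C=C(\beta,\delta,\rho,Q,q,\varepsilon)$ such that every network satisfies*
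$$\big|V(G)-(\delta+\rho)Q\,\Phi(G)\big|\le\varepsilon\,\Phi(G)+Cn.$$
*In particular, for fixed parameters, $V(G)=\Theta(\Phi(G))$ uniformly over all networks, and $V(G)\sim(\delta+\rho)Q\,\Phi(G)$ whenever $\Phi(G)/n\to\infty$.*

## 4 Examples and Baselines

**Regular networks.** If every row of $A$ sums to $d$, then $w\equiv1$ satisfies (2), so $\Phi=n+n\ln(1+d)$. Thus $V\sim aQn\ln d$ as $d\to\infty$, for expanders and for disjoint cliques alike.

For any network with average degree $\bar d$, taking $w\equiv1$ and using Jensen's inequality gives $\Phi\le n+n\ln(1+\bar d)$. The complete graph is therefore asymptotically the most expensive network, at $aQn\ln n$.

**Unbalanced networks.** Consider the complete bipartite graph $K_{m,N}$ with $m=\lfloor N^\alpha\rfloor$ and fixed $0<\alpha<1$. Put $z=m^2/N$. Weight $N/m$ on the small side and weight $1$ on the large side give $\Phi\le N\ln(1+z)+O(N)$.

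Conversely, by symmetry the minimizer has a common value $yN/m$ on the small side. Hence $\Phi\ge N[y+\ln(1+z/y)]\ge N\ln(1+z)$, and
$$\Phi(K_{m,N})=(2\alpha-1)_+\,N\ln N+O(N).$$
At $\alpha=1/2$ the optimal cost is linear, although the minimum degree is about $N^{1/2}$ and the spectral radius is about $N^{3/4}$.

**Static policies.** Call a policy *static* if each node $v$ has a fixed intensity $\lambda_v$ whenever it is in $I$. The trivial and degree-based baselines of [1], without front-loading, are static. On regular graphs, all such policies lose a factor $d^{1/2-o(1)}$ or more (proven in Appendix D).

**Proposition 5.** *In the setting of Theorem 4, every static policy on an unweighted $d$-regular graph with $d\ge2$ has $J\ge cn\sqrt{d/\ln d}$.*

## 5 Conclusion

For transmission-blocking treatment, no discounting and a fully infected start, a convex program gives the order of the optimal cost on every network. It also gives the leading constant whenever the cost per node diverges. That constant is proportional to $\delta+\rho$, because faster recovery returns nodes to the epidemic while others are still being treated. Partially infected initial states and the lower-order terms remain open.

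## References

[1] L. Lorch, A. De, S. Bhatt, W. Trouleau, U. Upadhyay, and M. Gomez-Rodriguez. Stochastic optimal control of epidemic processes in networks. arXiv:1810.13043, 2018.

[2] A. Ganesh, L. Massoulié, and D. Towsley. The effect of network topology on the spread of epidemics. *INFOCOM*, 2005.

[3] C. Borgs, J. Chayes, A. Ganesh, and A. Saberi. How to distribute antidote to control epidemics. *Random Structures & Algorithms*, 2010.

[4] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. An efficient curing policy for epidemics on graphs. arXiv:1407.2241, 2014.

[5] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. When is a network epidemic hard to eliminate? arXiv:1510.06054, 2015.

[6] S. Chatterjee, D. Sivakoff, and M. Wascher. The effects of individual versus community-influenced isolation on SIS epidemic persistence on finite random graphs. arXiv:2512.06175, 2025.

[7] A. Heeszel and M. Wascher. Epidemics with avoidance and isolation on $\mathbb Z^d$. arXiv:2609.03359, 2026.

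[8] T. Friedrich, A. Göbel, N. Klodt, M. S. Krejca, and M. Pappik. Analysis of the survival time of the SIRS process via expansion. arXiv:2205.02653, 2022.

[9] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis. Network epidemic control via model predictive control: extended version. arXiv:2604.13357, 2026.

[10] D. J. D. Earn, P. Rohani, and B. T. Grenfell. Persistence, chaos and synchrony in ecology and epidemiology. *Proc. R. Soc. B*, 1998.

[11] M. Khasin, M. I. Dykman, and B. Meerson. Speeding up disease extinction with a limited amount of vaccine. *Phys. Rev. E* 81:051925, 2010.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## A Proof of Lemma 2

**Elementary bounds.** In stage $j$ we have $\Lambda_{v,j}\le r_v\le2\Lambda_{v,j}$, and $r_v$ integrates to at least $\ln4$. Also $2^{1-\varepsilon}\le\Lambda_{v,j+1}/\Lambda_{v,j}\le2$, so $P_{v,j+1}\le2^{-7/4}P_{v,j}$. Therefore
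$$P_{v,j}\ge2^{j_v-1-j}\quad(j<j_v),\qquad P_{v,j}\le2^{-7(j-j_v)/4}\quad(j\ge j_v).\tag{4}$$
Since $P_{v,j}\le\tau_j^{2-\varepsilon}D_v$, we have $j_v\le L_v$. Using also $\varphi_{v,j}\le2^{3/2}\varphi_{v,j+1}$ and $\tau_j\Lambda_{v,j}\ge2$, we get
$$\sum_{i\le j}4^{i-j}\varphi_{v,i}\le4\varphi_{v,j},\qquad\tau_{\min(j,j_v)}\le2^{3(j-j_v)_+/2}\varphi_{v,j},\qquad\mathbb P(\zeta_v\ge j)\le\varphi_{v,j}.\tag{5}$$
Stage $k$ contains $a\tau_k/2$ marks at $v$ on average. Splitting the sum at $k=\min(j,j_v)-1$ gives
$$\sum_{k\le j}\frac{a\tau_k}{2\,b_v(k,j)}\le3a\,\tau_{\min(j,j_v)}.\tag{6}$$

**A second construction.** The policy uses only node histories and the $\zeta_v$, so we may use any construction with the correct rates. We keep the marks and replace the arrows and atoms.

A *label* is either the initial infection $o_v$ of a node or a mark in the time interval $[0,1]$. If a node recovers at the mark $\alpha$, then $\alpha$ labels the ensuing $S$-period and the $I$-period that follows it, if any. Given the marks, take the following independent variables for each stage $j$.

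- For each label $\alpha$, take $\chi^j_\alpha\sim\mathrm{Exp}(1)$. The $I$-period of $\alpha$ ends in treatment when its integrated intensity within stage $j$ reaches $\chi_\alpha^j$.
- For each label $\alpha$ at $u$ and mark $\alpha'$ at $v$, take $\xi^j_{\alpha\alpha'}\sim\mathrm{Exp}(\beta A_{uv})$. Then $\alpha$ infects $\alpha'$ when, within stage $j$, the overlap of the $I$-period of $\alpha$ with the $S$-period of $\alpha'$ reaches $\xi^j_{\alpha\alpha'}$.

By memorylessness, this process has the correct law.

We use the Mecke formula [12, Chapter 4]. For a Poisson process, it computes the expected sum of a non-negative function over tuples of distinct points by inserting the points into the process and integrating over their positions against the intensity. Probabilities concerning a given mark refer to the process with that mark inserted.

**Step 1: late infections are rare.** We show that, for any given mark $\alpha$ at $v$ and any $j$,
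$$\mathbb P(\alpha\text{ is infected in stage }j)\le MP_{v,j}.\tag{7}$$
Here $\Delta$ is a positive integer with $48a\beta2^{-\Delta/4}\le1/2$, and $M=2\beta(5+48a2^{3\Delta/2})$.

Trace the infection backwards, starting from the infector of $\alpha$. Stop at the first label that is initial, or that is a mark at a node $u$ infected in a stage $i\le j_u+\Delta$. This gives a finite chain of distinct labels, together with their infection stages. We attach a necessary event to each link.

Suppose a mark $\alpha'$ at $u$ lies in stage $k$, is infected in stage $i$, and infects a mark $\alpha''$ at $v$ in stage $j\ge i$. Then $\chi^l_{\alpha'}\ge\ln4$ for $i<l<j$, and $\xi^j_{\alpha'\alpha''}\le\chi^j_{\alpha'}/(b_u(k,i)\Lambda_{u,j})$. This event has probability at most
$$\frac{4\cdot4^{i-j}\beta A_{uv}}{b_u(k,i)\Lambda_{u,j}}.$$

Suppose instead that $o_u$ infects $\alpha''$ in stage $j$. One possibility is that $\zeta_u>j$ and $\xi^j_{o_u\alpha''}\le\tau_j$. Otherwise $\zeta_u=i\le j$, with $\chi^l_{o_u}\ge\ln4$ for $i\le l<j$ and $\xi^j_{o_u\alpha''}\le\chi^j_{o_u}/\Lambda_{u,j}$. By (5), the union of these events has probability at most $5\beta A_{uv}\varphi_{u,j}/\Lambda_{u,j}$.

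The event of a link involves only variables whose first index is its infecting label, and $\zeta_u$ if that label is $o_u$. Given the marks, the events along a chain are therefore independent.

Let $\Gamma^m_{v,j}$ be the product of the link bounds, summed over all chains with at most $m$ links and integrated over the positions of their marks other than $\alpha$. By the Mecke formula, the left side of (7) is at most $\sup_m\Gamma^m_{v,j}$. We have $\Gamma^0=0$. Removing the last link and using (6) gives
$$\Gamma^{m+1}_{v,j}\le\sum_u\frac{\beta A_{uv}}{\Lambda_{u,j}}\Big[5\varphi_{u,j}+12a\sum_{i\le j}4^{i-j}\tau_{\min(i,j_u)}\big(\mathbf 1_{i\le j_u+\Delta}+\mathbf 1_{i>j_u+\Delta}\Gamma^m_{u,i}\big)\Big].$$

Assume $\Gamma^m_{u,i}\le MP_{u,i}$ for all $u,i$. By (4) and (5), the factor multiplying $4^{i-j}$ is at most $(2^{3\Delta/2}+M2^{-\Delta/4})\varphi_{u,i}$. Hence
$$\Gamma^{m+1}_{v,j}\le\beta P_{v,j}\big[5+48a(2^{3\Delta/2}+M2^{-\Delta/4})\big]\le MP_{v,j},$$
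and (7) follows by induction.

**Step 2: early reinfections are prompt.** Let $\alpha$ be a mark at $v$, at remaining time $\tau$ in a stage $k\le j_v$. Call it *delayed* if it opens an $S$-period that lasts beyond remaining time $(1-\varepsilon)\tau$. We show that
$$\mathbb P(\alpha\text{ is delayed})\le C\exp(-c2^{j_v-k}).\tag{8}$$

We may assume $k\le j_v-2$. Some stage $i\in\{k,k+1\}$ contains a part of $[(1-\varepsilon)\tau,\tau]$ of length at least $\varepsilon\tau_i/4$. For $u\ne v$, consider the event that $\zeta_u>i$, that $u$ has no mark in $[0,1]$, and that $\xi^i_{o_u\alpha}<\varepsilon\tau_i/4$.

These events are independent and have probabilities at least $cA_{uv}\varphi_{u,i}/\Lambda_{u,i}$. Any one of them prevents delay. So delay has probability at most $e^{-cP_{v,i}}$, and (4) gives (8).

**Step 3: the cost.** Suppose the intensity $br_v$, with $b\ge1$, is applied from remaining time $\tau$ on. Ignoring spontaneous recovery only increases the cost. The remaining time $\tau^*$ at treatment then satisfies $\mathbb P(\tau^*<s)\le(s/\tau)^2$. Thus the expected control cost of this infection is at most
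$$\frac Q2\,\mathbb E[b\,r_v(\tau^*)]\le\frac Q2\,b\,r_v(\tau)\,\mathbb E[\tau/\tau^*]\le Qb\,r_v(\tau).\tag{9}$$

In particular, each of the finitely many $I$-periods ends before time $1$. So $I$ is empty at time $1$, and the illness cost is at most $qn(1+1/a)$.

By (9), the initial infection of $v$ costs at most
$$Q\,\mathbb E\Lambda_{v,\zeta_v}\le Q\Big(\Lambda_{v,0}+\sum_j\pi_{v,j}\Lambda_{v,j+1}\Big)\le2\varepsilon QL_v+Cw_v.$$

Now consider a mark at $v$, at remaining time $\tau$ in stage $k$.

*Case $k\le j_v$.* Put $m=j_v-k$. If the mark is infected without delay, then $b=1$ and the cost is at most $Qr_v(\tau)/(1-\varepsilon)$. If it is delayed and infected in stage $j$, the cost is at most $2Q4^m2^{j-k}\Lambda_{v,k}$.

For $j\le j_v$ we bound the probability of this by (8). For $j>j_v$ we take the geometric mean of (8) and (7) with weights $1/7$ and $6/7$, which by (4) is at most $Ce^{-c2^m}2^{-3(j-j_v)/2}$. Summing over $j$, delay contributes at most $C8^me^{-c2^m}\Lambda_{v,k}\le C2^{-m}\Lambda_{v,k}$.

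*Case $k>j_v$.* Here $b=1$. By (7), (9) and (4), the expected cost is at most $\sum_{j\ge k}2QMP_{v,j}\Lambda_{v,j}\le C2^{-(k-j_v)}\Lambda_{v,k}$.

We integrate against $a\,d\tau$ and use $\tau_k\Lambda_{v,k}\le3w_v$. All reinfections of $v$ together cost at most
$$\frac{aQ}{1-\varepsilon}\int_{\tau_{j_v+1}}^1r_v(\tau)\,d\tau+Cw_v\le\frac{2aQ\ln2}{1-\varepsilon}L_v+Cw_v.$$
By the definition of $L_v$, we obtain $J_v\le(a+2a\varepsilon+2\varepsilon)Q\ln D_v+Cw_v$. Summing over $v$ and using (3) proves the lemma. ∎

## B An Auxiliary Lemma

The following lemma bounds the cost of synchronizing a weighted set of nodes. Its proof uses an approximate subsolution of the Hamilton–Jacobi–Bellman equation.

**Lemma 6.** *Let $\mu$ be a probability measure on the nodes with $\mu(v)\le m$ for all $v$. Let $0<s<\varepsilon/2$ and $4m\le\varepsilon s$, and let $\theta\le s/m$ be a stopping time. Let $Y_v$ be adapted $\{0,1\}$-valued jump processes that start at $1$ and never jump simultaneously, and put $U=\sum_v\mu(v)Y_v$. Suppose that, until $\theta$:*

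- *each $Y_v$ jumps down with intensity at most $\lambda_v+\delta$;*
- *the $\mu$-weighted sum of the upward intensities is at least $a(1-\varepsilon-U)$.*

*Then, with $\kappa=2aQ(1-4\varepsilon)$,*
$$\sum_v\mu(v)J_v\ge\kappa\ln(1/s)\,\mathbb P(U(\theta)\le s)-C.$$

*Proof.* We may assume the left side is finite. Put
$$g(y)=\kappa\Big(\frac1{s+y}-\frac1\varepsilon\Big)_+,\qquad f(y)=\int_0^yg,\qquad g_\pm=g(U\pm m).$$
An upward jump of $Y_v$ raises $f(U)$ by at least $\mu(v)g_+$. A downward jump lowers it by at most $\mu(v)g_-$. Since $Q\lambda^2/2-\lambda g_-\ge-g_-^2/(2Q)$, the process $f(U)+\frac Q2\int\sum_v\mu(v)\lambda_v^2\,dt$ has drift at least
$$a(1-\varepsilon-U)_+\,g_+-\delta Ug_--\frac{Ug_-^2}{2Q}.$$

This is non-negative if $g_-=0$. Otherwise $U<\varepsilon$ and $Ug_-\le\kappa$, so it is at least $a(1-2\varepsilon)g_+-a(1-3\varepsilon)g_-$. Moreover,
$$g_--g_+\le\frac{4m}s\cdot\frac\kappa{s+U+m}\le\varepsilon g_++\frac{4m\kappa}{\varepsilon s}.$$
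The drift is therefore at least $-Cm/s$. Stopping at $\theta$ gives $\sum_v\mu(v)J_v\ge\mathbb E[f(1)-f(U(\theta))]-C$. Finally, $f$ is non-decreasing and $f(1)-f(s)\ge\kappa(\ln\frac\varepsilon{2s}-1)$. ∎

## C Proof of Lemma 3

Fix a policy with $J<\infty$. We show that, when infection first becomes scarce in a typical neighborhood, Lemma 6 applies to that neighborhood. The main step is to show that the policy cannot afford to shield many newly recovered nodes from reinfection.

**Setup.** Let $D$ be a sufficiently large power of $2$, and let $B=\{v:D\le D_v<2D\}$. Put
$$x=D^\varepsilon,\qquad h=x^2D^{-1/2},\qquad\sigma=x^2h,\qquad K=\lfloor D/x^2\rfloor.$$
Thus $Dh^2=x^4$ and $\sqrt D/2\le Kh\le\sqrt D$. Let $t_k=kh$ and $W_k=(t_k,t_{k+1}]$. Let $R_k$ be the set of nodes with a mark in $W_k$.

Write $p_v(X)=\sum_{u\in X}p_{vu}$ and $\ell_u=\sum_{v\in B}p_{vu}$. By (2), $\ell_u\le w_u$. Call $u$ a *hub* if $\ell_u\ge1/x$; hubs may belong to $B$. For a hub $u$, define the probability measure $\mu_u(v)=p_{vu}/\ell_u$ on $B$. Then, for $v\in B$,
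$$p_{vu}\le\frac{A_{uv}}{w_uD},\qquad\mu_u(v)\le\frac{xA_{uv}}D,\qquad\sum_{\text{hubs }u}\ell_u\mu_u(v)\le1.\tag{10}$$
Moreover,
$$|B|-2n/x\le\sum_{\text{hubs }u}\ell_u\le|B|.\tag{11}$$

For a hub $u$, let $k_u\ge1$ be the first $k$ with $\mu_u(I(t_k))<\sigma$, capped at $K$. We use three further terms.

- A hub $u$ is *live* at step $k$ if $k<k_u$.
- A node $v\in B$ is *exposed* at step $k$ if the hubs live at that step have $p_v$-mass at least $1/x$.
- A pair $(v,k)$ is an *escape* if $v$ is exposed at step $k$, lies in $R_k$, and is in $S$ throughout $(t_{k+1},t_{k+4}]$.

Liveness and exposure at step $k$ are known at time $t_k$. Once lost, they are never regained.

**Step 1: escapes are rare.** We show that the number $N$ of escapes satisfies
$$\mathbb EN\le Cxh(n+J).\tag{12}$$

Let $F_k$ be the set of nodes $u$ treated during $(t_k,t_{k+4}]$ by an atom with $z>w_u/h$. Define $F'_k$ in the same way with $z>1/h$. The expected number of treatments of $u$ with $z>\Lambda$ is $\mathbb E\int(\lambda_u-\Lambda)_+dt\le J_u/(2Q\Lambda)$. Hence
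$$\mathbb E\sum_k\Big(\sum_{u\in F_k}w_u+|F_k'|\Big)\le\frac{4hJ}Q.\tag{13}$$

Fix $k<K$, a node $v\in B$ and a hub $u$. Each of the following statements fails with probability at most $Ce^{-cx}$.

- (a) $p_v(R_{k+1})\le2ah$.
- (b) If $v$ is exposed at step $k$, the hubs in $R_{k+1}$ that are live at step $k$ have $p_v$-mass at least $ah/(2x)$.
- (c) If $v$ is in $S$ throughout $(t_{k+1},t_{k+4}]$, the nodes outside $F_k$ that are in $I$ at some time in $(t_{k+1},t_{k+3}]$ have $p_v$-mass at most $ah/(4x)$.
- (d) $\mu_u(R_k)\le2ah$.
- (e) If $u$ is live at step $k$ and in $S$ throughout $W_{k+2}$, then $\mu_u(F'_k)\ge e^{-6}\sigma$.

Statements (a), (b) and (d) are Chernoff bounds, conditional on the history at $t_k$. In each case, (10) shows that the threshold exceeds the largest summand by a factor of at least $cx\sqrt D$.

For (c) and (e) we use the following fact. On a fixed interval, the probability that a node $y$ stays in $S$ while $\int Z_y\,dt>x$ is at most $e^{-\beta x}$. Indeed, $\mathbf 1\{y\text{ has stayed in }S\}\exp(\beta\int Z_y\,dt)$ is a supermartingale.

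*Proof of (c).* By this fact we may assume that $\int Z_v\,dt\le x$ over $(t_{k+1},t_{k+4}]$. The nodes that are in $I$ throughout $W_{k+3}$ then have $p_v$-mass at most $x/(Dh)$. Every other node $y$ counted in (c) leaves $I$ during $(t_{k+1},t_{k+4}]$, by recovery or by an atom with $z\le w_y/h$.

Let $\Xi(t)$ count such exits after $t_{k+1}$, giving an exit of $y$ the weight $Dp_{vy}\le1$. Its compensator grows at rate at most $\sum_{y\in I}Dp_{vy}(\delta+w_y/h)\le2Z_v/h$. Since $e^s-1\le2s$ on $[0,1]$, the process $\exp(\Xi-\frac4h\int Z_v\,dt)$ is a supermartingale. So, outside a further event of probability at most $e^{-x/h}$, we have $\Xi(t_{k+4})\le5x/h$. The total mass is then at most $6x/(Dh)=6h/x^3\le ah/(4x)$.

*Proof of (e).* Consider the nodes of $I(t_k)$ that have no mark, and no atom with $z\le1/h$, during $(t_k,t_{k+3}]$. Given the history at $t_k$, each node of $I(t_k)$ qualifies independently with probability at least $e^{-4}$. If $u$ is live, a Chernoff bound shows that these nodes have $\mu_u$-mass at least $e^{-5}\sigma$, except with probability $Ce^{-cx}$.

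Those outside $F_k'$ are in $I$ throughout $W_{k+2}$. We may assume that $\int_{W_{k+2}}Z_u\,dt\le x$. By (10), their mass is then at most $x^2/(Dh)=\sigma/x^4$. This proves (e).

*Counting escapes.* Let $\mathcal E_k$ be the number of $v\in B$ that violate (a), (b) or (c), plus the sum of $\ell_u$ over the hubs that violate (d) or (e). Then $\mathbb E\mathcal E_k\le Cne^{-cx}$.

Let $G_k$ be the set of hubs in $R_{k+1}$ that are live at step $k$ and in $S$ throughout $W_{k+2}$. By (e) and then (a),
$$\sum_{u\in G_k}\ell_u\le\mathcal E_k+\frac{e^6}\sigma\sum_{v\in F_k'\cap B}p_v(R_{k+1})\le C|F_k'|+\frac C\sigma\mathcal E_k.$$

A node is outside $T$ just after a mark. So a hub in $R_{k+1}$ that is live at step $k$ either is in $I$ at some time in $(t_{k+1},t_{k+3}]$ or belongs to $G_k$. If $(v,k)$ is an escape and (b) and (c) hold, the hubs in $F_k\cup G_k$ therefore have $p_v$-mass at least $ah/(4x)$.

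Every such $v$ lies in $R_k$. Summing over $v$ and using (d), the number of escapes at step $k$ is at most
$$\mathcal E_k+\frac{4x}{ah}\sum_{\text{hubs }u\in F_k\cup G_k}\ell_u\,\mu_u(R_k)\le Cx\Big(\sum_{u\in F_k}w_u+|F_k'|\Big)+CD\,\mathcal E_k.$$
No node is exposed at a step $k\ge K$. Summing over $k<K\le D$ and using (13) proves (12).

**Step 2: most hubs see synchronization.** For $v\in B$, let $Y_v(t)=1$ if $v\in I(t)$, or if $v\in S(t)$ and its last recovery occurred in a window $W_k$ such that $v$ was exposed at step $k$. Otherwise let $Y_v(t)=0$. Put $U_u=\sum_v\mu_u(v)Y_v$.

The process $Y_v$ jumps down only when $v$ leaves $I$. If $v$ is exposed at step $k$, then $Y_v=\mathbf 1\{v\notin T\}$ during $W_k$.

Let $k'_u$ be the first step at which the unexposed nodes have $\mu_u$-mass greater than $\varepsilon$, capped at $k_u$. Lemma 6 then applies to $U_u$ with $s=3\sigma$, $m=x/D$ and $\theta_u=t_{k'_u}\le\sqrt D$.

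We claim that $U_u(\theta_u)\le3\sigma$ unless one of the following occurs:

1. $k'_u<k_u$;
2. $k_u=K$;
3. statement (d) fails for some $k<K$;
4. the nodes that have an escape have $\mu_u$-mass greater than $\sigma$.

Indeed, if none occurs, then $\mu_u(I(\theta_u))<\sigma$. A susceptible node with $Y_v(\theta_u)=1$ either has an escape or has a mark in one of the last three windows. These two groups have mass at most $\sigma$ and $6ah\le\sigma$.

We now bound $\sum_u\ell_u\mathbb P(\cdot)$ for each of the four events.

*Event 1.* Here the nodes unexposed at step $k_u-1$ have $\mu_u$-mass greater than $\varepsilon$. A node $v$ is unexposed at step $k_u-1$ exactly when $u$ is live at the first step at which $v$ is unexposed. For each $v$, such hubs have $p_v$-mass less than $1/x$. The sum is therefore at most $n/(\varepsilon x)$.

*Event 2.* A node of $I(t_k)$ remains in $I\cup T$ throughout $W_k$ with conditional probability at least $e^{-ah}\ge1/2$. Thus
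$$\mathbb E\int\mu_u(I\cup T)\,dt\ge\tfrac12hK\sigma\,\mathbb P(k_u=K)\ge\tfrac14x^4\,\mathbb P(k_u=K).$$
By (10), the sum is at most $4J/(qx^4)$.

*Events 3 and 4.* The sum for event 3 is at most $CnDe^{-cx}$. By Markov's inequality, (10) and (12), the sum for event 4 is at most $\mathbb EN/\sigma\le C(n+J)/x$.

Together with (11), these bounds give
$$\sum_{\text{hubs }u}\ell_u\,\mathbb P\big(U_u(\theta_u)\le3\sigma\big)\ge|B|-C(n+J)/x.$$

**Step 3: summation.** Multiply the bound of Lemma 6 by $\ell_u$, sum over the hubs, and use (10) and (11). Since $\ln\frac1{3\sigma}=(\frac12-4\varepsilon)\ln D-\ln3$, we obtain
$$\sum_{v\in B}J_v\ge(1-12\varepsilon)aQ\sum_{v\in B}\ln D_v-C|B|-C(n+J)D^{-\varepsilon}\ln D,$$
with $C$ independent of $D$.

Choose a large constant $D_0$ such that $\sum CD^{-\varepsilon}\ln D\le\varepsilon$, the sum being over the powers of two $D\ge D_0$. The nodes in the remaining classes contribute at most $Cn$ to $\sum_v\ln D_v$. Summing over $D\ge D_0$ therefore gives
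$$(1+\varepsilon)J\ge(1-12\varepsilon)aQ\sum_v\ln D_v-Cn.$$
The lemma follows from (3). ∎

## D Proof of Proposition 5

Since $J\ge qn/a$, we may assume that $d$ is large. Put
$$c_0=\frac a{128},\qquad h=\sqrt{\frac{64\ln d}{c_0\beta d}},\qquad t_k=kh,\qquad W_k=(t_k,t_{k+1}].$$
Call $v$ *slow* if $\lambda_v\le1/h$. The first infection of any other node costs $Q\lambda_v^2/(2(\lambda_v+\delta))\ge Q/(4h)$. So we may assume that at most $n/100$ nodes are not slow.

Call $v$ *live* at step $k$ if it has at least $c_0dh$ slow neighbors in $I$ at each of the times $t_0,\dots,t_k$. We show that the following implication fails with probability at most $2d^{-3}$.

> (∗) If $v$ has at least $d/4$ slow neighbors that are live at step $k$, then it has at least $c_0dh$ slow neighbors in $I$ at time $t_{k+1}$.

As in the block construction of [7], we use a recovery mark followed by an arrow. Condition on the history at $t_k$, and let $u$ range over the slow live neighbors of $v$.

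Independently and with probability at least $ah/16$, each $u$ has a mark in the first half of $W_k$, no mark in the second half, and no atom with $z\le1/h$ in $W_k$. At least $c_0dh$ of them do so, except with probability $e^{-cdh}$.

Each slow neighbor of $u$ in $I(t_k)$, independently and with probability at least $\beta h/16$, has no mark or such atom in $W_k$ and sends an arrow to $u$ in the second half. The probability that some $u$ receives no such arrow is at most $d\,e^{-c_0\beta dh^2/16}=d^{-3}$. A node $u$ with both properties is in $I$ at $t_{k+1}$. This proves the bound for (∗).

By Markov's inequality, with probability at least $1/2$, at most $n/100$ nodes violate (∗) at some step $k<d^2$. On this event, let $N$ be the number of nodes that are not live at step $d^2$. Apart from the violators, each of these has more than $3d/4$ neighbors that are not slow or that ceased to be live strictly earlier. This includes the nodes that are not live at step $0$.

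An edge between two of these $N$ nodes has at most one strictly earlier endpoint. Counting edges gives
$$\frac{3d}4\Big(N-\frac n{100}\Big)\le\frac{dn}{100}+\frac{dN}2,$$
so $N\le7n/100$.

On this event, therefore, $|I(t_k)|\ge c_0hn/2$ for every $k\le d^2$. The illness cost is then at least
$$q\,he^{-ah}\sum_{k<d^2}\mathbb E|I(t_k)|\ge cnd^2h^2\ge cn/h.$$
In both cases $J\ge cn/h\ge cn\sqrt{d/\ln d}$. ∎
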